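# The Best Rate of Agreement Between a Robust Bayes Estimator of Location and the Posterior Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A Bayes-type estimator of location and the corresponding posterior mode are known to differ by $o_p(n^{-1})$ under symmetry. We determine how far this rate can be improved. We consider fixed location losses on $R^l$ with bounded gradient and bounded Lipschitz Hessian, a well-separated nondegenerate minimum, smooth priors, and a positive density with integrable gradient. The best rate is $n^{-3/2}$ for $l=1$ and $n^{-2}$ for $l\ge2$. Both are attained for every such density, and a second prior for the mode does not improve them. Losses that are nondecreasing along rays cannot beat $n^{-3/2}$ in any dimension, and the only radial losses that can are given by Bessel functions. For a Bessel loss with an estimated shape matrix, the bound $O(n^{-2})$ survives arbitrary contamination of a small fixed fraction of a sample from a spherical normal scale mixture.*

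**Keywords:** Bayes-type estimators, posterior mode, lower bounds, redescending losses, Helmholtz equation.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a law $F$ on $R^l$. A location $\theta_0$ is to be estimated with a loss $\rho$ and a prior density $\pi$. Put
$$L_n(\theta)=\frac1n\sum_{i=1}^n\rho(\theta-X_i),\qquad V_n=L_n-\frac1n\ln\pi .$$

- The Bayes-type estimator is
$$T_n=\frac{\int\theta\,e^{-nL_n(\theta)}\pi(\theta)\,d\theta}{\int e^{-nL_n(\theta)}\pi(\theta)\,d\theta}.\tag{1}$$
- The posterior modes for $\pi$ and for a second prior $\tilde\pi$ are
$$\hat\theta_n\in\arg\min V_n,\qquad \tilde\theta_n\in\arg\min\Big(L_n-\frac1n\ln\tilde\pi\Big).\tag{2}$$

We study $D_n=T_n-\tilde\theta_n$. The choice $\tilde\pi=\pi$ compares $T_n$ with its own mode, and $\tilde\pi\equiv1$ compares it with the M-estimator.

Estimators (1) with a flat prior go back to Johns (1979), and Hanousek (1988) related them to M-estimators. Kamil (n.d.) gives the expansion $T_n=\hat\theta_n+c/n+o_p(n^{-1})$ and observes that $c=0$ in symmetric location problems. Such equivalences also appear in Hanousek & Lachout (1993) and Hanousek (1994). They justify using the mode as a substitute for $T_n$. Since the statistician chooses $\rho$, we ask how accurate this substitute can be made while the score $\nabla\rho$ stays bounded.

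For smooth losses, Laplace's method gives
$$T_n-\hat\theta_n=-\frac1{2n}A_n^{-1}B_n[A_n^{-1}]+O_p(n^{-2}),\tag{3}$$
where $A_n=\nabla^2V_n(\hat\theta_n)$, $B_n=\nabla^3V_n(\hat\theta_n)$ and $B[M]_i=\sum_{j,k}B_{ijk}M_{jk}$ (Kass, Tierney & Kadane, 1990). Katsevich (2023) proves a nonasymptotic version, together with total variation lower bounds for the Laplace approximation in particular models.

The closest work on cancelling the leading term fixes the model and varies the prior. Moment matching priors bring the posterior mean within $O_p(n^{-3/2})$ of the maximum likelihood estimator (Ghosh & Liu, 2011). Okudo & Yano (2024) treat pairs of priors, and Yano (2026) treats general random criteria, both to accuracy $o_p(n^{-1})$. The order $O_p(n^{-2})$ is known in special models, notably canonical exponential families, whose Hessian is not random (Yanagimoto & Ohnishi, 2020; Miyata & Yanagimoto, 2024, Section 3.2). For first-order and robustness theory of the posterior in (1), see Marusic, Avella Medina & Rush (2025).

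We know of no earlier determination of the best rate over robust losses. The answer depends on the dimension:

1. On the line, no loss and no pair of priors satisfying the conditions of Section 2 improves on $n^{-3/2}$.
2. For $l\ge2$, certain bounded oscillating losses achieve $n^{-2}$, and under the same conditions nothing improves on that.

The improvement has a simple mechanism. If $\Delta\rho=-k^2\rho$, then $\nabla\Delta L_n=-k^2\nabla L_n$ for every sample. The trace of the third derivative therefore vanishes at the M-estimator. This equation has only periodic solutions on the line, but it has decaying solutions when $l\ge2$. The lower bounds come from a converse: beating $n^{-3/2}$ forces an elliptic equation on $\rho$, and beating $n^{-2}$ would force periodicity.

## 2. The Results

Let $h(\theta)=E\{\rho(\theta-X_1)-\rho(\theta_0-X_1)\}$. We use three groups of conditions.

**(a)**

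(a1) $\rho\in C^2(R^l)$ does not depend on $n$. Both $\nabla\rho$ and $\nabla^2\rho$ are bounded, and $\nabla^2\rho$ is Lipschitz.

(a2) $\pi$ and $\tilde\pi$ are bounded, measurable and nonnegative. They are positive and $C^\infty$ near $\theta_0$.

(a3) $\int(1+|\theta|)e^{-m\rho(\theta)}\pi(\theta)\,d\theta<\infty$ for some integer $m\ge0$.

**(b)**

(b1) $F$ has a density $f$ that is positive almost everywhere.

(b2) The distributional gradient of $f$ is integrable.

**(c)**

(c1) $H=\nabla^2h(\theta_0)$ is positive definite.

(c2) For every $\delta>0$ there is $\gamma>0$ such that
$$P\Big(\inf_{|\theta-\theta_0|\ge\delta}L_n(\theta)\ge L_n(\theta_0)+\gamma\Big)\to1 .$$

Condition (a1) combines a bounded score with Kamil's Lipschitz condition on the Hessian. It admits Tukey's biweight, $(1+|x|^2)^{1/2}$, $\ln(1+|x|^2)$ and $1-e^{-|x|^2}$. Like Kamil's condition, it excludes Huber's loss. Condition (b2) follows from finite Fisher information. Condition (c2) is the usual separation property behind consistency, and it implies that $\theta_0$ minimizes $h$. No symmetry or convexity is assumed.

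**Theorem 1.** Under (a), (b) and (c), exactly one of the following holds.

(I) There are a constant vector $c$ and a matrix $\Sigma\ne0$ such that
$$n^{3/2}(D_n-c/n)\xrightarrow{d}N(0,\Sigma).$$

(II) $n^2D_n$ converges in distribution to a law without atoms.

Consequently, $P(|D_n-c_n|\le r_n)\to0$ for all deterministic $c_n$ and all $r_n=o(n^{-2})$. In case (I) this holds for all $r_n=o(n^{-3/2})$.

For $l\ge2$ and $k>0$, let $\nu_k$ be the uniform probability on the sphere $|\xi|=k$. Define the *Bessel loss*
$$\rho_k(x)=1-\int e^{i\xi\cdot x}\nu_k(d\xi)=1-\Gamma(l/2)\Big(\frac2{k|x|}\Big)^{l/2-1}J_{l/2-1}(k|x|).\tag{4}$$
It equals $1-J_0(k|x|)$ for $l=2$ and $1-\sin(k|x|)/(k|x|)$ for $l=3$. The kernel is that of Schoenberg (1938). Losses that are mixtures of cosines are familiar from estimation by empirical characteristic functions (Heathcote, 1977).

**Theorem 2.** Assume (a), (b) and (c). In case (II), $\rho$ is bounded, and its Fourier transform is supported on the origin and finitely many ellipsoids $\xi^TH^{-1}\xi=\text{const}$. Case (I) holds in each of the following situations:

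(i) $l=1$;

(ii) $\rho$ is unbounded;

(iii) $r\mapsto\rho(rx)$ is nondecreasing on $[0,\infty)$ for every $x$;

(iv) $\nabla\rho\in L^2(R^l)$;

(v) $l\ge2$, and $\rho$ is radial but is not $c_1+c_2\rho_k$ for any $c_1,c_2,k$.

Thus none of the four familiar losses listed above can beat $n^{-3/2}$, in any dimension. The next theorem shows that both lower bounds are sharp for every admissible $F$.

**Theorem 3.** Let $F$ satisfy (b), and let $\theta_0\in R^l$. There is a bounded $C^\infty$ loss, with $\nabla\rho\to0$ at infinity, that satisfies (a1) and (c) and has the following property. For every prior density $\pi=\tilde\pi$ satisfying (a2) and having a finite first moment:

- if $l=1$, case (I) holds with $c=0$;
- if $l\ge2$, case (II) holds.

If $l\ge2$ and $Ee^{i\xi\cdot(X_1-\theta_0)}=\varphi(|\xi|)$ with $\varphi(k)>0$, any positive multiple of $\rho_k$ is such a loss.

A single Bessel loss therefore works for all spherical normal, Student and Cauchy laws.

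Exact symmetry can be dispensed with by estimating a shape matrix. Let $\mathcal M$ be the set of positive definite matrices with determinant one. For $(t,M)\in R^l\times\mathcal M$, consider the equations
$$\sum_{i=1}^n(\nabla\rho_k)(M(t-X_i))=0,\qquad \sum_{i=1}^n(\nabla^2\rho_k)(M(t-X_i))\ \text{ is a multiple of }I.\tag{5}$$
Write $F_n$ for the empirical measure. Let $d(F,G)$ be the supremum of $|\int\psi\,d(F-G)|$ over 1-Lipschitz functions $\psi$ with $|\psi|\le1$.

**Theorem 4.** Let $l\ge2$, and let $F_0$ satisfy $\int e^{i\xi\cdot(x-\theta_0)}dF_0(x)=\varphi(|\xi|)$. Suppose that $\varphi$ is $C^1$ near $k$, with $\varphi(k)>0$ and $\varphi'(k)\neq0$. Let $\pi$ be a prior density satisfying (a2) and having a finite first moment.

There are a neighbourhood $\mathcal N$ of $(\theta_0,I)$ and positive constants $\delta_0,K_0,n_0$ such that the following holds for every sample with $n\ge n_0$ and $d(F_n,F_0)\le\delta_0$. The equations (5) have a solution in $\mathcal N$. For every such solution, the estimators formed with the loss $x\mapsto\rho_k(Mx)$ satisfy
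$$|T_n-\hat\theta_n|\le K_0n^{-2}.$$

The conditions on $\varphi$ hold for every spherical normal scale mixture and every $k>0$. The bound is deterministic. It applies, with probability tending to one, when a fraction at most $\delta_0/4$ of a sample from $F_0$ is replaced by arbitrary points. The loss in Theorem 4 depends on the data, so the lower bounds are not asserted for it.

Note that the lower bounds need both the bounded score and the location structure. With a normal prior, $T_n=\hat\theta_n$ for the loss $|\theta-x|^2$. The same is true for $|\theta-\psi(x)|^2$ with bounded $\psi$.

## 3. Proof of Theorems

Put $\varepsilon=n^{-1/2}$. Square brackets denote contraction of a symmetric tensor with vectors or with a matrix. Thus, for a tensor $B$ of order three, $B[v]$ is a matrix, $B[v,v]$ is a vector and $B[v^3]$ is a number.

We first record Laplace's method in the form needed.

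**Lemma 1.** Fix $\delta,K>0$. Let $V:R^l\to(-\infty,\infty]$ be measurable. Suppose that $V$ is $C^2$ on the ball $|\theta-t|\le\delta$, that $K^{-1}I\le\nabla^2V\le KI$ there, that $\nabla V(t)=0$, and that
$$\int_{|\theta-t|>\delta}(1+|\theta-t|)e^{-n(V(\theta)-V(t))}d\theta\le e^{-n/K}.\tag{6}$$
Let $\mu$ be the mean of the density proportional to $e^{-nV}$, and put $U(u)=n\{V(t+\varepsilon u)-V(t)\}$. Then
$$\mu-t=\varepsilon\,\frac{\int_{|u|\le\ln n}ue^{-U}du}{\int_{|u|\le\ln n}e^{-U}du}+O(n^{-3}).\tag{7}$$
Suppose also that $V$ is $C^6$ on the ball, with derivatives of orders $3$ to $6$ bounded by $K$. Put $A=\nabla^2V(t)$ and $B=\nabla^3V(t)$. Then
$$\mu-t=-\frac1{2n}A^{-1}B[A^{-1}]+\frac1{n^2}\Psi\big(\nabla^2V(t),\dots,\nabla^5V(t)\big)+O(n^{-5/2}),\tag{8}$$
where $\Psi$ is a continuous function depending only on $l$. The remainders are uniform in $V$.

*Proof.* For $|u|\le\delta/\varepsilon$ we have $|u|^2/(2K)\le U(u)\le K|u|^2/2$. So the denominator in (7) is bounded below. Together with (6), this also shows that the region $|u|>\ln n$ contributes less than any power of $1/n$. This proves (7).

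Under the additional hypothesis, Taylor's formula gives, for $|u|\le\ln n$,
$$e^{-U}=e^{-A[u,u]/2}\big\{1+\varepsilon p_1+\varepsilon^2p_2+\varepsilon^3p_3+O(\varepsilon^4(1+|u|)^{12})\big\}.$$
Here $p_1=-B[u^3]/6$. Each $p_j$ is a polynomial in $u$ with the parity of $j$, whose coefficients are polynomials in $\nabla^3V(t),\dots,\nabla^5V(t)$. Only $p_1$ and $p_3$ contribute to the numerator of (7), and only $1$ and $p_2$ to the denominator. For $u\sim N(0,A^{-1})$,
$$E\{u\,B[u^3]\}=3A^{-1}B[A^{-1}].\tag{9}$$
Expanding the ratio gives (8). ∎

In Lemmas 2–6 we assume (a), (b) and (c). Apply the map $x\mapsto H^{1/2}(x-\theta_0)$ to the data and the parameter, and replace $\rho$ by $\rho(H^{-1/2}\,\cdot)$. The conditions are preserved, and the estimators are transformed by the same map. We may therefore assume
$$\theta_0=0,\qquad \nabla h(0)=0,\qquad \nabla^2h(0)=I.$$

By (a1), $\nabla^3\rho$ exists almost everywhere, and we fix a bounded Borel version of it. By (b2), $\nabla^3h=\nabla^3\rho*f$ and $\nabla^4h=\nabla^3\rho*\nabla f$ are bounded and uniformly continuous. Define
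$$S=\nabla^3h(0),\qquad Q=\nabla^4h(0),\qquad\kappa=2\ln(\tilde\pi/\pi),$$
$$Z_j=\frac1{\sqrt n}\sum_{i=1}^n\{\nabla^j\rho(-X_i)-\nabla^jh(0)\}\quad(j=1,2,3),$$
$$\alpha_n=Z_2-S[Z_1],\qquad\beta_n=Z_3-Q[Z_1].$$

**Lemma 2.** There are $\delta,K$ such that, with probability tending to one, both modes exist and are unique, and (7) applies to $V=V_n$, $t=\hat\theta_n$. Moreover,
$$\hat\theta_n=-\varepsilon Z_1+o_p(\varepsilon),\qquad \tilde\theta_n-\hat\theta_n=\frac1{2n}A_n^{-1}\nabla\kappa(\hat\theta_n)+O_p(n^{-2}).\tag{10}$$
If $\rho$ is smooth with all derivatives bounded, the last remainder is $n^{-2}(\text{const}+o_p(1))$.

*Proof.* The Hessians $\nabla^2L_n$ are uniformly Lipschitz, and $\nabla^2L_n(0)\to I$. So for small $\delta$, with probability tending to one, both criteria in (2) have Hessians between $I/2$ and $2I$ on $|\theta|\le2\delta$. By (c2) and the boundedness of the priors, both are minimized in $|\theta|<\delta/2$, hence at unique points.

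Apply (c2) to $X_{m+1},\dots,X_n$, and use the Lipschitz property of $\rho$ for the first $m$ observations. Uniformly in $|\theta|\ge\delta/2$, this gives
$$e^{-n(V_n(\theta)-V_n(\hat\theta_n))}\le e^{-n(V_n(\theta)-V_n(0))}\le O_p(1)\,e^{-n\gamma}e^{-m\rho(\theta)}\pi(\theta).$$
Now (a3) gives (6).

Strong convexity gives $|\hat\theta_n|\le2|\nabla V_n(0)|=O_p(\varepsilon)$. Expanding $\nabla V_n(\hat\theta_n)=0$ about $0$ proves the first part of (10).

For the second part, put $d_n=\tilde\theta_n-\hat\theta_n$. Then
$$\nabla V_n(\hat\theta_n+d_n)=\frac1{2n}\nabla\kappa(\hat\theta_n+d_n).$$
Hence $d_n=O_p(n^{-1})$, and a first-order expansion proves (10). In the smooth case,
$$A_nd_n=\frac{\nabla\kappa(\hat\theta_n)}{2n}+\frac{\nabla^2\kappa(\hat\theta_n)d_n}{2n}-\frac12B_n[d_n,d_n]+O_p(n^{-3}).$$
The last assertion follows because $nd_n$, $A_n$ and $B_n$ converge in probability to constants. ∎

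Under (a1) alone, (3) is not available. The next lemma replaces it.

**Lemma 3.** We have $A_n=I+\varepsilon\alpha_n+o_p(\varepsilon)$ and
$$T_n-\hat\theta_n=-\frac1{2n}A_n^{-1}(S+\varepsilon\beta_n)[A_n^{-1}]+o_p(n^{-3/2}).\tag{11}$$

*Proof.* Put
$$Y_n(v)=\varepsilon^{-2}\big\{(\nabla^2L_n-\nabla^2h)(\varepsilon v)-\varepsilon Z_2-\varepsilon^2Z_3[v]\big\}.$$
This function is Lipschitz and vanishes at $0$. For almost every $v$, its gradient is $n^{-1/2}$ times the centred sum of the variables $\nabla^3\rho(\varepsilon v-X_i)-\nabla^3\rho(-X_i)$. With $p=l+2$, the Marcinkiewicz–Zygmund inequality gives
$$E|\nabla Y_n(v)|^p\le\text{const}\int|\nabla^3\rho(\varepsilon v-x)-\nabla^3\rho(-x)|^pf(x)\,dx .$$
The right side is uniformly bounded. It tends to zero for each $v$, because translates of a bounded function converge locally in measure. Thus
$$\int|\nabla Y_n(v)|^p(1+|v|)^{-l-1}dv=o_p(1).$$
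Since $p>l$, Morrey's inequality gives
$$\sup_{|v|\le r}|Y_n(v)|\le\text{const}\cdot r^{1-l/p}\|\nabla Y_n\|_{L^p(|v|\le r)}.$$
It follows that $\sup_v|Y_n(v)|/(1+|v|)^2=o_p(1)$.

Expanding $\nabla^2h$ and $\nabla^2\ln\pi$, we obtain, uniformly for $|v|\le2\ln n$,
$$\nabla^2V_n(\varepsilon v)=I+\varepsilon(Z_2+S[v])+\varepsilon^2\big(Z_3[v]+\tfrac12Q[v,v]-\nabla^2\ln\pi(0)\big)+o_p(\varepsilon^2)(1+|v|)^2 .$$
Taking $v=\hat\theta_n/\varepsilon=-Z_1+o_p(1)$ proves the formula for $A_n$. Subtracting the expansion at that point gives, uniformly for $|u|\le\ln n$,
$$\nabla^2V_n(\hat\theta_n+\varepsilon u)=A_n+\varepsilon(S+\varepsilon\beta_n)[u]+\tfrac12\varepsilon^2Q[u,u]+o_p(\varepsilon^2)(1+|u|)^2 .$$
Insert this into $U(u)=\int_0^1(1-s)\nabla^2V_n(\hat\theta_n+s\varepsilon u)[u,u]\,ds$ and exponentiate:
$$e^{-U}=e^{-A_n[u,u]/2}\Big\{1-\frac\varepsilon6(S+\varepsilon\beta_n)[u^3]+\varepsilon^2\Big(\frac{S[u^3]^2}{72}-\frac{Q[u^4]}{24}\Big)+o_p(\varepsilon^2)(1+|u|)^9\Big\}.$$
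The even terms do not contribute to the numerator of (7). Formula (9) now gives (11). ∎

Define a vector $g$, a real matrix $C$ and a differential operator $\mathcal L$ by
$$g=S[I]+\nabla\kappa(0),\qquad Cv=Q[I]v-S[S[v]]-S[g]v+\nabla^2\kappa(0)v,$$
$$\mathcal Lw=\nabla\Delta w-S[\nabla^2w]-(\nabla^2w)g-C\nabla w .$$
Then $E\mathcal L\rho(-X_1)=-g$. By (10) and Lemma 3,
$$\begin{aligned}
n^{3/2}\Big(D_n+\frac g{2n}\Big)&=-\frac12\big\{\beta_n[I]-S[\alpha_n]-\alpha_ng-\nabla^2\kappa(0)Z_1\big\}+o_p(1)\\
&=-\frac1{2\sqrt n}\sum_{i=1}^n\{\mathcal L\rho(-X_i)+g\}+o_p(1).
\end{aligned}\tag{12}$$
By the central limit theorem and (b1), case (I) holds with $c=-g/2$ unless
$$\mathcal L\rho=-g\quad\text{almost everywhere.}\tag{13}$$

We now analyse (13). Since $\rho$ is Lipschitz, it is a tempered distribution. Let $\Lambda$ be the support of its Fourier transform $\hat\rho$, with the origin removed. Since $\rho$ is real, $\Lambda=-\Lambda$.

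**Lemma 4.** Assume (13). Then $\Lambda$ is nonempty and compact, and
$$C\xi=-|\xi|^2\xi,\qquad S[\xi,\xi]=0\qquad(\xi\in\Lambda).\tag{14}$$
Moreover $\rho=\text{const}+w$, where $w$ and all its derivatives are bounded and $\operatorname{supp}\hat w=\Lambda$. Finally, $g=0$ and $\nabla^2\kappa(0)=0$.

*Proof.* The symbol of $\mathcal L$ is
$$-i(|\xi|^2\xi+C\xi)+S[\xi,\xi]+(\xi\cdot g)\xi .$$
By (13) it vanishes on $\Lambda$. Its imaginary part gives the first equation in (14). So $|\xi|^2$ is a positive eigenvalue of $-C$ for each $\xi\in\Lambda$. Therefore $\Lambda$ is a closed subset of finitely many spheres.

Choose a real even $\chi\in C_c^\infty(R^l\setminus\{0\})$ equal to one near $\Lambda$, and define $w$ by
$$\hat w=\chi\hat\rho=\sum_j\frac{\chi(\xi)\xi_j}{i|\xi|^2}\,\widehat{\partial_j\rho}.$$
Then $w$ is a sum of convolutions of Schwartz functions with bounded functions. Hence $w$ and all its derivatives are bounded.

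The Fourier transform of $\rho-w$ is supported at the origin, so $\rho-w$ is a polynomial. Its gradient is bounded, so it is affine. A nonzero linear part would make $h$ unbounded below. Thus $\rho-w$ is constant. Also $w\ne0$, because $\nabla^2h(0)=I$.

The constant $-g=\mathcal Lw$ has Fourier support in $\Lambda$, so $g=0$. The real part of the symbol now gives the second equation in (14).

Finally, $\mathcal L\rho=0$ implies $\mathcal Lh=0$. Differentiating at $0$ in a direction $v$ gives $Q[I]v-S[S[v]]-Cv=0$. By the definition of $C$, this says that $\nabla^2\kappa(0)v=0$. ∎

**Lemma 5.** Assume (13). Then
$$n^2D_n=\text{const}+\tfrac12q(Z_1,\alpha_n,\beta_n)+o_p(1),$$
where $q$ is the vector-valued quadratic form
$$q(z,\alpha,\beta)=\beta[\alpha]-S[\alpha^2]-\tfrac12\nabla^3\kappa(0)[z,z].$$

*Proof.* By Lemma 4, both (8) and the last assertion of Lemma 2 apply. The arguments of $\Psi$ converge in probability to derivatives of $h$ at $0$. Hence
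$$D_n=-\frac1{2n}A_n^{-1}\big\{B_n[A_n^{-1}]+\nabla\kappa(\hat\theta_n)\big\}+n^{-2}(\text{const}+o_p(1)).\tag{15}$$
Taylor's formula and (10) give $B_n=S+\varepsilon\beta_n+o_p(\varepsilon)$. Expanding $A_n^{-1}$ to second order in $A_n-I$, we find
$$B_n[A_n^{-1}]=B_n[I]-S[A_n]+S[I]-\varepsilon^2\beta_n[\alpha_n]+\varepsilon^2S[\alpha_n^2]+o_p(\varepsilon^2).$$
Now $\mathcal LL_n=0$ identically, $g=0$, and $\nabla V_n(\hat\theta_n)=0$. This gives the exact identity
$$B_n[I]-S[A_n]=\mathcal LV_n(\hat\theta_n)=-\varepsilon^2(\mathcal L\ln\pi)(\hat\theta_n).$$
Since $g=0$ and $\nabla^2\kappa(0)=0$, we also have
$$\nabla\kappa(\hat\theta_n)=-S[I]+\tfrac12\varepsilon^2\nabla^3\kappa(0)[Z_1,Z_1]+o_p(\varepsilon^2).$$
Substituting the last three displays into (15) proves the lemma. ∎

Put
$$a=\nabla^2\rho-I-S[\nabla\rho],\qquad b=\nabla^3\rho-S-Q[\nabla\rho],\qquad\Phi=(\nabla\rho,a,b).$$
Let $W$ be the linear span of $\{\Phi(x):x\in R^l\}$. The next lemma rules out any further cancellation.

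**Lemma 6.** Assume (13). Then $q$ does not vanish identically on $W$.

*Proof.* Suppose that it does. By polarization, for all $x,y$,
$$b(x)[a(y)]+b(y)[a(x)]-2S[a(x)a(y)]-\nabla^3\kappa(0)[\nabla\rho(x),\nabla\rho(y)]=0 .$$
Take the Fourier transform in $(x,y)$ and restrict it to the open set $\{\xi\ne0,\ \eta\ne0\}$. The constants $I$ and $S$ in $a$ and $b$ contribute nothing there. We obtain $P(\xi,\eta)\,(\hat\rho\otimes\hat\rho)=0$, where
$$P(\xi,\eta)=b_\xi[a_\eta]+b_\eta[a_\xi]-2S[a_\xi a_\eta]+\nabla^3\kappa(0)[\xi,\eta],$$
$$a_\xi=-\xi\xi^T-iS[\xi],\qquad b_\xi=-i(\xi\otimes\xi\otimes\xi+Q[\xi]).$$
The support of a tensor product is the product of the supports. Hence $P=0$ on $\Lambda\times\Lambda$.

The imaginary part of $P$ is $R(\xi,\eta)+R(\eta,\xi)$, where
$$R(\xi,\eta)=(\xi\cdot\eta)^2\eta+Q[\xi,\xi,\eta]-2S[\xi,S[\xi,\eta]].$$
As functions of $\xi$, $R(\xi,\eta)$ is even and $R(\eta,\xi)$ is odd. Since $\Lambda=-\Lambda$, it follows that $R=0$ on $\Lambda\times\Lambda$. By symmetry of $Q$ and $S$, their terms cancel in the combination
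$$0=\xi\cdot R(\xi,\eta)-\eta\cdot R(\xi,\xi)=(\xi\cdot\eta)^3-|\xi|^4(\xi\cdot\eta)\qquad(\xi,\eta\in\Lambda).$$
If $\xi\cdot\eta\ne0$, this identity and the one with $\xi$ and $\eta$ exchanged give $|\xi\cdot\eta|=|\xi|^2=|\eta|^2$. Hence $\eta=\pm\xi$.

So $\Lambda$ consists of at most $l$ mutually orthogonal pairs $\pm\xi_j$. A bounded function with this Fourier support is a linear combination of the functions $e^{\pm i\xi_j\cdot x}$. Therefore $\rho$, and with it $L_n$, is periodic in the direction $\xi_1$. This contradicts (c2). ∎

**Proof of Theorem 1:** If (13) fails, (12) gives case (I).

Suppose that (13) holds. The vector $(Z_1,\alpha_n,\beta_n)=n^{-1/2}\sum_i\Phi(-X_i)$ converges in law to a centred Gaussian vector $G$. Since $\Phi$ is continuous and $f>0$ almost everywhere, $G$ has a density on $W$. By Lemma 6, some coordinate of $q$ is a nonconstant polynomial on $W$. Its level sets are null, so $q(G)$ has no atoms. Lemma 5 gives case (II).

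The two cases clearly exclude each other. In each case the limit law has no atoms. Weak convergence to such a law implies that the probabilities of balls with radii tending to zero tend to zero, whatever their centres. This proves the last assertion. ∎

**Proof of Theorem 2:** In case (II), equation (13) holds and Lemma 4 applies. Returning to the original coordinates gives the first assertion and excludes (ii). We exclude the other four situations in turn. The change of coordinates preserves (i), (iii) and (iv).

(i) Here $C$ is a number, so (14) gives $\Lambda=\{-k,k\}$ for some $k>0$. Then $\rho$ is periodic, contrary to (c2).

(iii) As $r\to\infty$, $w(rx)$ increases to a bounded limit $w_\infty(x)$. We have $w=\Delta w_1$, where $\hat w_1=-\chi|\xi|^{-2}\hat w$ and $w_1$ is bounded. For every Schwartz function $\psi$,
$$\int w(rx)\psi(x)\,dx=r^{-2}\int w_1(rx)\Delta\psi(x)\,dx\to0 .$$
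Thus $w_\infty=0$ almost everywhere, and $w\le0$.

Now choose $\psi_0\ne0$ with a smooth Fourier transform supported in a small ball about $0$. The Fourier support of $|\psi_0|^2$ then misses $\Lambda$, so $\int w|\psi_0|^2=0$. Since $\psi_0$ is analytic, it is nonzero almost everywhere. Hence $w=0$, a contradiction.

(iv) The Fourier transform of $\nabla\rho$ would be an $L^2$ function supported on the null set $\Lambda$. Then $\rho$ would be constant, contrary to (c1).

(v) Suppose that the original loss is radial. In the new coordinates, $\Lambda$ contains a whole ellipsoid $|H^{1/2}\xi|=r$, which meets every ray from the origin. By (14), every nonzero vector is an eigenvector of $C$, and $S[\xi,\xi]=0$ for all $\xi$. Hence $C=-k^2I$ for some $k>0$, and $S=0$.

By (14) again, the ellipsoid lies in the sphere $|\xi|=k$. So $H$ is a multiple of $I$, and $w$ is radial. Equation (13) becomes $\nabla(\Delta w+k^2w)=0$. Since $0\notin\operatorname{supp}\hat w$, we get $\Delta w+k^2w=0$. The smooth radial solutions of this equation are the multiples of $1-\rho_k$. Undoing the dilation changes only $k$, so (v) is impossible. ∎

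**Proof of Theorem 3:** Take $\theta_0=0$ and put $\phi(\xi)=Ee^{-i\xi\cdot X_1}$. Let $\nu=\nu_k$ if $l\ge2$, and let $\nu$ be uniform on $[-k,k]$ if $l=1$. Choose $k$ so that $\phi$ has no zero on the support of $\nu$; every small $k$ will do. For any $\lambda>0$, define
$$\rho(x)=-\lambda\int\frac{e^{i\xi\cdot x}}{\phi(\xi)}\,\nu(d\xi).\tag{16}$$
This function is real because $\phi(-\xi)=\overline{\phi(\xi)}$.

The function $\rho$ and each of its derivatives is the Fourier transform of a continuous function times $\nu$. They are therefore bounded and tend to zero at infinity. For $l=1$ the decay is the Riemann–Lebesgue lemma. For $l\ge2$, the transform of a smooth density on a sphere is $O(|x|^{-(l-1)/2})$ (Stein, 1993, Chapter VIII), and decay for continuous densities follows by uniform approximation. Thus (a1) holds, and (a3) holds with $m=0$.

By Fubini's theorem,
$$E\rho(\theta-X_1)=-\lambda\int\cos(\xi\cdot\theta)\,\nu(d\xi).$$
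This function is even, has its unique minimum $-\lambda$ at $0$, and tends to $0$ at infinity. Its Hessian at $0$ is a positive multiple of $I$. The functions $\theta\mapsto\rho(\theta-x)$ are uniformly bounded and continuous on the one-point compactification of $R^l$. The uniform law of large numbers on that compact space gives (c2).

The normalizing change of coordinates is a dilation. We have $S=0$ and $\kappa=0$, so $g=0$. For $l=1$, Theorem 2(i) and (12) give case (I) with $c=0$.

For $l\ge2$ we have $\Delta\rho=-k^2\rho$, with $k$ rescaled by the dilation. Hence
$$C=Q[I]=\nabla^2\Delta h(0)=-k^2I,\qquad \mathcal L\rho=\nabla(\Delta\rho+k^2\rho)=0.$$
So (13) holds, and we are in case (II).

In the spherical case, $\phi=\varphi(k)>0$ on the support of $\nu_k$. Then (16) equals $\lambda(\rho_k-1)/\varphi(k)$, and additive constants do not affect the estimators. ∎

**Proof of Theorem 4:** Take $\theta_0=0$ and $\rho=\rho_k-1$. Write $M=e^N$ with $N$ symmetric and traceless, and put $z=(t,N)$. For a probability measure $G$, let $\Xi_G(z)$ be the pair formed by $\int(\nabla\rho)(M(t-x))\,dG(x)$ and the traceless part of $\int(\nabla^2\rho)(M(t-x))\,dG(x)$. Then (5) says that $\Xi_{F_n}(z)=0$.

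For $G=F_0$ the two integrals are
$$\int\xi\sin(\xi\cdot Mt)\,\varphi(|M\xi|)\,\nu_k(d\xi),\qquad\int\xi\xi^T\cos(\xi\cdot Mt)\,\varphi(|M\xi|)\,\nu_k(d\xi).$$
So $\Xi_{F_0}(0)=0$. By the second and fourth moments of $\nu_k$, the derivative of $\Xi_{F_0}$ at $0$ is the invertible map
$$J(t,N)=\Big(\frac{k^2\varphi(k)}l\,t,\ \frac{2k^3\varphi'(k)}{l(l+2)}\,N\Big).$$

For every small $r$, we have $|z-J^{-1}\Xi_{F_0}(z)|\le r/2$ on the ball $\mathcal N=\{|z|\le r\}$. The integrands defining $\Xi_G$ are bounded and Lipschitz in $x$, uniformly on this ball. So for small $\delta_0$ we also have $|J^{-1}(\Xi_{F_n}-\Xi_{F_0})|\le r/2$ there. The continuous map $z\mapsto z-J^{-1}\Xi_{F_n}(z)$ therefore sends $\mathcal N$ into itself. Brouwer's theorem gives a solution of (5).

Fix any solution in $\mathcal N$, and put
$$L(\theta)=\frac1n\sum_{i=1}^n\rho(M(\theta-X_i)),\qquad V=L-\frac1n\ln\pi,\qquad h_0=\rho*F_0=\varphi(k)\rho .$$
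The derivatives of $L$ up to order six are bounded independently of the sample. If $r$ and then $\delta_0$ are chosen small, $L$ and $\nabla^2L$ are as close as we wish to $h_0$ and $\nabla^2h_0$, uniformly on $R^l$. Indeed, replacing $F_n$ by $F_0$ costs $O(\delta_0)$. Also $\rho(M\,\cdot)$ and its Hessian converge uniformly as $M\to I$, because $\rho$ and $\nabla^2\rho$ are continuous and vanish at infinity.

The function $h_0$ has a unique, nondegenerate, negative minimum at $0$ and vanishes at infinity. Hence there are fixed $\delta,\gamma>0$ such that $L$ is uniformly strongly convex on $|\theta|\le2\delta$, and $L\ge L(0)+\gamma$ on $|\theta|\ge\delta/2$. We may assume that $r<\delta$ and that $\ln\pi$ is smooth on $|\theta|\le 2\delta$. As in Lemma 2, all hypotheses of Lemma 1 then hold for $V$ at $\hat\theta_n$ when $n\ge n_0$, with constants independent of the sample.

By (5), $\nabla L(t)=0$ and $\nabla^2L(t)=\lambda M^2$ for some $\lambda$, which is positive by strong convexity. The equation $\Delta\rho=-k^2\rho$ gives $\operatorname{tr}(M^{-2}\nabla^2L)=-k^2L$ identically. Differentiating at $t$, we obtain
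$$\nabla^3L(t)\big[(\nabla^2L(t))^{-1}\big]=-\lambda^{-1}k^2\nabla L(t)=0 .$$
Since $\nabla V(t)=O(n^{-1})$, strong convexity gives $\hat\theta_n-t=O(n^{-1})$. The second and third derivatives of $V$ at $\hat\theta_n$ thus differ by $O(n^{-1})$ from those of $L$ at $t$. Hence $B[A^{-1}]=O(n^{-1})$ in (8). The arguments of $\Psi$ stay in a compact set, so $T_n-\hat\theta_n=O(n^{-2})$ uniformly over the samples considered. ∎
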